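# A Pythagorean Law for Sliced Wasserstein Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliced Wasserstein sketch stores an optimal $M$-atom quantizer of each projection, together with its residual energy. The energies certify distances to within $O(1/M)$. We ask whether they can instead be subtracted. For a sample of size $n$ from a smooth law, they can as soon as $M^4/n\to\infty$. The quantization error then adds in quadrature to the distance from any independent query, and the corrected sketch distance has error $o_P(1/M)$. The condition is sharp. For smooth log-concave slices of bounded support and $M^2/\sqrt n\to\gamma<\infty$, we find the limit law of the distance between the sketches of two samples. The rescaled displacement of the atoms converges to the ground state of a directed polymer in a periodic random potential. Different slices of the same sample give independent polymers.

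## 1 Introduction

A point cloud drawn from a shape, or a set of cells drawn from a patient, is a sample. Its summary inherits the sampling noise, and an adaptive summary may react to that noise by changing its cells. This matters most when nearby objects are compared, as in nearest-neighbour classification.

Akbari, Liu, Hamm and Kolouri (2026) summarize a measure by the optimal $M$-atom quantizers of $L$ projections. They give an exact identity for the effect of mismatched cells and certify the sketch distance by

$$|D_{\Theta,M}-\mathrm{SW}_{2,\Theta}|\le E_\mu+E_\nu=O(1/M),\tag{1}$$

where $E_\mu^2,E_\nu^2$ are the stored residual energies. These bounds are deterministic, so they must allow the two residuals to cancel or to reinforce each other.

We ask what the residuals actually do when the inputs are samples. Two samples from one law have nearly the same quantile function, which suggests that their residuals cancel. If the residuals were instead orthogonal, their energies would be a known bias that could be removed at no extra storage. Both behaviours occur, and we determine the limit in each regime and at the transition.

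- **A Pythagorean law.** If $M^4/n\to\infty$, the distance from the sketch to any independent query is the hypotenuse formed by the unsketched distance and the quantization error, up to $o_P(1/M)$ (Theorem 2). The query needs no regularity.
- **A corrected distance.** Subtracting the stored energies improves the error in (1) to $o_P(1/M)$ (Corollary 3).
- **A limit law for the transition.** If $M^2/\sqrt n\to\gamma<\infty$, then $\sqrt nD_{\Theta,M}^2$ converges, for two samples of one law, to an explicit functional of $2L$ independent polymer ground states (Theorem 4). The Pythagorean law fails for every finite $\gamma$ (Corollary 5).

The law and the directions are fixed throughout, while $M=M_n\le n$ tends to infinity. The results are asymptotic statements in probability, and we report no experiments.

## 2 Related Work

**Empirical quantizers.** For fixed $M$, Hartigan (1978) and Pollard (1982) proved central limit theorems for $k$-means, and Shamir and Tishby (2010) analysed the disagreement between the clusterings of two samples. The rate $n^{-1/4}$ for $W_2$ between finitely supported measures with fluctuating weights appears in Sommerfeld and Munk (2018). For growing $M$, Wong (1984) found the asymptotic widths and energies of the sample cells on the line. Excess distortion is bounded by Liu and Pagès (2020) and in the preprint *Optimal Rates for Learning $k$-Means*. A comparison of sketches depends on finer information, namely the position of each boundary to within a fraction of a cell.

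**Quantization error as noise.** Dithering randomizes a quantizer so that its error is uncorrelated with the signal (Gray and Neuhoff, 1998). In Theorem 2 the algorithm is deterministic and the sample supplies the dither. Jégou et al. (2011) also correct squared distances by stored distortions. Their correction holds on average over a cell of a fixed codebook, and has the opposite sign.

**Disordered systems.** Our proof of Theorem 2 adapts the argument of Imry and Ma (1975), made rigorous by Aizenman and Wehr (1990) and quantitative by Dario et al. (2021). The pair of opposite deformations comes from Pfister (1981). The variational problem in Theorem 4 is of the type that describes the randomly forced inviscid Burgers equation on the circle (E et al., 2000). Its proof follows the argmin method of Kim and Pollard (1990), and uses the log-concavity inequality behind the uniqueness theorems of Trushkin (1982) and Kieffer (1983).

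## 3 Sketches of Samples

**Notation.** For a law $\rho$ on $\mathbb R$, let $F,Q$ be its distribution and quantile functions. Let $\rho_n,F_n,Q_n$ be their empirical versions for an i.i.d. sample $X=(X_1,\dots,X_n)$. Put $\mathbb G_n=\sqrt n(\rho_n-\rho)$ and $\Xi_n=\sqrt n(F_n-F)$. Unmarked norms and inner products are those of $L^2(0,1)$, so $W_2(\rho,\beta)=\|Q-Q_\beta\|$.

A codebook $c=(c_1\le\dots\le c_M)$ has a nearest-atom map $\pi_c$. Write

$$r_c(x)=x-\pi_c(x),\qquad g_c=r_c^2,\qquad \mathcal E(c)=\int g_c\,d\rho,\qquad \mathcal E_n(c)=\int g_c\,d\rho_n .$$

Let $\hat c$ be a measurable minimizer of $\mathcal E_n$. The optimal sketch is $\hat\rho_n=(\pi_{\hat c})_\#\rho_n$, and its residual energy is $\varepsilon_n^2=\mathcal E_n(\hat c)$.

For empirical measures $\mu^n,\nu^n$ on $\mathbb R^d$ and directions $\Theta=(\theta_1,\dots,\theta_L)$, the quantity $\mathrm{SW}_{2,\Theta}^2$ averages $W_2^2$ between their projections, and $D_{\Theta,M}^2$ averages $W_2^2$ between the sketches of those projections. The averaged residual energies are $E_\mu^2$ and $E_\nu^2$. All four quantities refer to the empirical measures.

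**Definition 1 (regular law).** A law on $\mathbb R$ is *regular* if it has a finite moment of some order $p>2$ and a density $f$ that is positive and $C^2$ on an open interval $I$ and vanishes elsewhere.

Projections of nondegenerate Gaussians, of their finite mixtures, and of uniform measures on ellipsoids are regular. For a regular law put

$$Z=\int f^{1/3},\qquad \lambda=f^{1/3}/Z,\qquad \Lambda(x)=\int_{-\infty}^x\lambda,\qquad \iota=\lambda\circ\Lambda^{-1}.$$

Thus $\lambda$ is the limiting density of the optimal atoms.

## 4 Theory

### 4.1 The Pythagorean law

**Theorem 2 (errors add in quadrature).** *Let $\rho$ be regular and $M^4/n\to\infty$. For any sequence $\beta_n\in\mathcal P_2(\mathbb R)$, deterministic or independent of the sample,*

$$W_2(\hat\rho_n,\beta_n)=\sqrt{W_2^2(\rho_n,\beta_n)+\varepsilon_n^2}+o_P(1/M).$$

The proof, in Appendix A.2, compares two scales. Sliding the atoms smoothly by a few cell widths costs energy of order $M^{-4}$, while sampling noise changes the energy by $M^{-2}n^{-1/2}$. When the noise is larger, the residual cannot stay correlated with any pattern fixed in advance. Independence cannot be dropped, as the query $\beta_n=\hat\rho_n$ shows.

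**Corollary 3 (corrected sliced distance).** *Let $\mu,\nu$ have regular projections on $\Theta$, let the two samples be independent, and let $M^4/n\to\infty$. Then*

$$D_{\Theta,M}=\sqrt{\mathrm{SW}_{2,\Theta}^2+E_\mu^2+E_\nu^2}+o_P(1/M),\tag{2}$$

$$\sqrt{\big(D_{\Theta,M}^2-E_\mu^2-E_\nu^2\big)_+}=\mathrm{SW}_{2,\Theta}+o_P(1/M).\tag{3}$$

*Both statements remain true if one sample is translated by any deterministic vector $a_n$.*

*Proof.* On each slice, apply Theorem 2 to the first sample with the second sketch as query. Then apply it to the second sample with the first empirical measure as query. Translations can be absorbed in the queries. Since the Euclidean norm is 1-Lipschitz, (2) follows.

By Lemma 7(a) below, $E_\mu,E_\nu=O_P(1/M)$. Squaring (2) therefore leaves an error $o_P(M^{-1}(\mathrm{SW}_{2,\Theta}+M^{-1}))$. Now (3) follows from

$$|\sqrt{a_+}-b|\le\min\{|a-b^2|^{1/2},\ |a-b^2|/b\},\qquad b\ge0.\tag{4}$$
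∎

### 4.2 The limit law at and below the transition

Let $\psi(a)=\operatorname{dist}(a,\mathbb Z)^2$, and let $\{\cdot\}$ denote the fractional part. For $\gamma>0$ put

$$\psi_\gamma(a,u)=\frac{\psi(a-\gamma u)-\psi(a)}{\gamma},\qquad \omega_\gamma(u)=\frac{\{\gamma u\}(1-\{\gamma u\})}{\gamma},$$

with $\psi_0(a,u)=-u\psi'(a)$ and $\omega_0(u)=|u|$. Given a white noise $\mathcal B$ on $(0,1)^2$, define for $v\in H_0^1(0,1)$

$$\mathcal H_\gamma(v)=\underbrace{\frac{Z^3}{4}\int_0^1v'(t)^2dt}_{\mathcal Q(v)}+\underbrace{Z^{3/2}\iint\frac{\psi_\gamma(a,v(t))}{\iota(t)}\,\mathcal B(dt,da)}_{\mathcal W(v)} .\tag{5}$$

This is the energy of an elastic path, or directed polymer, in a random potential. The potential is white in $t$ and, for $\gamma>0$, has period $1/\gamma$ in $v$.

**Theorem 4 (polymer limit).** *Let $\mu$ have a density on $\mathbb R^d$ and let the directions be pairwise non-parallel. Suppose that each projection is regular and log-concave, with bounded support. Then, for each slice, (5) almost surely has a unique minimizer. If $M^2/\sqrt n\to\gamma\in[0,\infty)$, two independent samples from $\mu$ satisfy*

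$$\sqrt n\,D_{\Theta,M}^2\ \Longrightarrow\ \frac1L\sum_{\ell=1}^LZ_\ell^3\int_0^1\omega_\gamma\big(v_\ell(t)-\tilde v_\ell(t)\big)\,dt .\tag{6}$$

*Here $v_\ell,\tilde v_\ell$ are minimizers of (5) for slice $\ell$, and all $2L$ of them are independent.*

The proof, in Appendix A.3, shows that $\gamma v_\ell(t)$ is the limiting displacement of atom number $tM$, in units of the local cell width. The slices decouple although they are computed from the same points.

**Corollary 5 (sharpness).** *For $\mu=\nu$ as in Theorem 4, the law (2) holds if and only if $M^4/n\to\infty$.*

The proof is in Appendix A.4. By the triangle inequality, (6) is also unchanged when one sample is translated by $o(n^{-1/4})$. In this regime the sketch distance therefore misses shifts between $n^{-1/2}$ and $n^{-1/4}$, which the unsketched distance detects.

**Example 6 (few atoms).** For $\gamma=0$, (5) is quadratic and $\int_0^1\psi'^2=1/3$. The minimizer is the Gaussian process

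$$v(t)=\frac{2}{\sqrt{3Z^3}}\int_0^1\frac{\min\{s,t\}-st}{\iota(s)}\,dB_s ,$$

with $B$ a Brownian motion. For one slice that is uniform on $[0,1]$, $\operatorname{Var}v(t)=\frac49t^2(1-t)^2$, and the limit (6) has mean $2/(9\sqrt\pi)$. Thus the squared distance between the two sketches stays of order $n^{-1/2}$ while $M\ll n^{1/4}$. By (2), it is asymptotic to $1/(6M^2)$ when $n^{1/4}\ll M\ll n^{1/2}$.

## 5 Conclusion

The energy stored in an optimal sketch becomes a removable bias once $M\gg n^{1/4}$. At the transition, the distance between sketches is governed by independent polymers, one for each slice and sample. Theorem 2 covers Gaussian slices, but Theorem 4 does not, because its bound on the noise uses bounded support. We also leave open the rate of convergence in (3) and uniformity over learned directions.

## References

- A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 1994.
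- M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.
- E. Akbari, J. Liu, K. Hamm, S. Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.
- M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.
- S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261, 2019.
- P. Dario, M. Harel, R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.
- W. E, K. Khanin, A. Mazel, Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Ann. Math.* 151, 2000.
- S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
- R. Gray, D. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44, 1998.
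- A. Grønlund et al. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
- J. Hartigan. Asymptotic distributions for clustering criteria. *Ann. Statist.* 6, 1978.
- Y. Imry, S. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.
- H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI* 33, 2011.
- J. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* 29, 1983.
- J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.
- Y. Liu, G. Pagès. Convergence rate of optimal quantization and application to the clustering performance of the empirical measure. *JMLR* 21, 2020.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
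- H. Luschgy, G. Pagès. Functional quantization rate and mean regularity of processes with an application to Lévy processes. *Ann. Appl. Probab.* 18, 2008.
- *Optimal Rates for Learning $k$-Means.* arXiv:2612.45100.
- C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79, 1981.
- D. Pollard. A central limit theorem for $k$-means clustering. *Ann. Probab.* 10, 1982.
- O. Shamir, N. Tishby. Stability and model selection in $k$-means clustering. *Mach. Learn.* 80, 2010.
- M. Sommerfeld, A. Munk. Inference for empirical Wasserstein distances on finite spaces. *JRSS B* 80, 2018.
- A. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* 28, 1982.
- A. van der Vaart. *Asymptotic Statistics.* Cambridge, 1998.
- M. A. Wong. Asymptotic properties of univariate sample $k$-means clusters. *J. Classification* 1, 1984.

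## A Proofs

### A.1 Preliminaries

Constants may depend on $\rho$ and on fixed auxiliary objects, but not on $n$ or $M$. The letter $J$ denotes a compact subinterval of $I$, and $\mathrm{TV}$ denotes the total variation of a function. We use Donsker's theorem, its consequence for quantiles on compact subintervals of $(0,1)$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, Dudley's entropy bound, and the following results.

- **(F1)** For $p>2$, the optimal $k$-atom energy of any law is at most $C_p(\int|x|^pd\rho)^{2/p}k^{-2}$ (Luschgy and Pagès, 2008). For a regular law it is asymptotic to $Z^3/(12k^2)$, and the uniform measure on the optimal atoms converges weakly to $\lambda(x)dx$ (Graf and Luschgy, 2000, Theorems 6.2 and 7.5).
- **(F2)** For a finite point set on the line, the optimal $k$-atom energy is convex in $k$ (Aggarwal et al., 1994; Grønlund et al., 2017).
- **(F3)** A log-concave density $\phi$ with mean 0 and variance 1 satisfies $C^{-1}\mathbf 1_{\{|x|\le1/C\}}\le\phi(x)\le Ce^{-|x|/C}$ with $C$ universal (Lovász and Vempala, 2007). For a log-concave law, $f\circ Q$ is concave and $\mathbb EW_2^2(\rho_n,\rho)\le\frac2{n+1}\int_IF(1-F)/f$ (Bobkov and Ledoux, 2019).
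- **(F4)** The unit ball of $H^1(0,1)$ is covered by $e^{C/\eta}$ sup-norm balls of radius $\eta$ (Birman and Solomyak, 1967).
- **(F5)** Suppose a class with envelope $G$ is covered, for each $\eta\le1$, by $e^{C/\eta}$ brackets of $L^2(\rho)$-size $\eta\|G\|_{L^2(\rho)}$. Then $\mathbb E\sup|\mathbb G_n|\lesssim\|G\|_{L^2(\rho)}$. On a uniformly bounded sequence of such classes, $\mathbb G_n$ is asymptotically $L^2(\rho)$-equicontinuous (van der Vaart, 1998, 19.34–19.35).

**Lemma 7 (empirical cells).** *Let $\rho$ be regular and $w=\max\{1/M,(\log n)/n\}$.*

*(a) $M\varepsilon_n$ is bounded in $L^p$.*

*(b) For each $J$, the variable $S_n=1+w^{-1}\sup_J|r_{\hat c}|$ is bounded in $L^{p'}$ for every $p'<p$. The largest empirical mass of a cell meeting $J$ is $O_P(w)$.*

*(c) For each $\eta>0$ there is $J$ such that $\mathbb P\big(M^2\int_{J^c}g_{\hat c}\,d\rho_n>\eta\big)\to0$.*

*Proof.* Put $N_n=(\int|x|^pd\rho_n)^{1/p}$. Part (a) follows from (F1). By (F2), and (F1) at level $\lceil M/2\rceil$, adding $k$ atoms to $\hat c$ lowers its energy by at most $CkN_n^2M^{-3}$.

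Fix $K$. By Chernoff's bound, outside an event of probability $O(n^{-K})$, every subinterval of $J$ of length at least $C_K(\log n)/n$ has empirical mass comparable to its length. Suppose $x\in J$ and $R=|r_{\hat c}(x)|$ exceeds a large multiple of $(\log n)/n$. Adding an atom at $x$ gains at least a constant times $R^2\min\{R,1\}$. Hence $R\lesssim(1+N_n)w$.

On the exceptional event we still have $\sup_J|r_{\hat c}|\lesssim1+N_n$, since some atom lies within $2N_n$ of the origin. Hölder's inequality with $K$ large gives the moment bound in (b). Applying these estimates to a larger interval bounds the cell widths and masses.

For (c), add $k=\lceil\alpha M\rceil$ atoms that are optimal for $\rho_n|_{J^c}$. This gives

$$\int_{J^c}g_{\hat c}\,d\rho_n\lesssim kN_n^2M^{-3}+k^{-2}\Big(\int_{J^c}|x|^pd\rho_n\Big)^{2/p}.$$

Take $\alpha$ small, then $J$ large, and use the law of large numbers. ∎

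**Lemma 8 (oscillating test functions).** *There are random variables $\zeta_n$, tending to zero in every $L^q$ with $q<\infty$, such that all compactly supported $\phi$ of bounded variation satisfy*

$$|\mathbb G_n\phi|\le\zeta_n\big(\mathrm{TV}(\phi)+M\|\phi\|_{L^1(\mathbb R)}\big).$$

*Proof.* Split $\mathbb G_n$ into its convolution with the uniform law on $[0,M^{-1/2}]$ and a remainder. The convolution has density bounded by $2\sqrt M\|\Xi_n\|_\infty$. On every half-line, the remainder is bounded by the modulus of continuity of $\Xi_n$ at scale $2M^{-1/2}$. Let $\zeta_n$ be this modulus plus $2M^{-1/2}\|\Xi_n\|_\infty$. It tends to zero in probability by Donsker's theorem, and in $L^q$ by DKW. ∎

### A.2 Proof of Theorem 2

By passing to subsequences, we may assume that $M=O(\sqrt n)$ or that $M/\sqrt n\to\infty$. Lemmas 9–11 concern the first case, where $w=1/M$ for large $n$. Call a random codebook *near-optimal* for a sample if its empirical energy exceeds the minimum by $o_P(M^{-2}n^{-1/2})$.

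**Lemma 9 (sliding the atoms).** *Let $\xi\in C_c^\infty(I)$ and $T_\pm(x)=x\pm\xi(x)/M$. There is a sample $X^+\sim\rho^{\otimes n}$, coupled with $X$, for which $T_+\hat c$ is near-optimal.*

*Proof.* Let $\rho_\pm$ have density $f(T_\pm x)T_\pm'(x)$, so that $T_\pm$ maps $\rho_\pm$ to $\rho$. The densities of $\rho_\pm-\rho$ and $\rho_++\rho_--2\rho$ are supported in $\operatorname{supp}\xi$. They are $O(M^{-1})$ and $O(M^{-2})$ respectively.

Choose $a\in C_c^\infty(I)$ with $0\le a\le1$ and $a=1$ near $\operatorname{supp}\xi$. Put $\tau=K/M$, with $K$ so large that $\sigma_\pm=\rho_\pm-(1-\tau a)\rho$ is nonnegative. Independently for each $i$, replace $X_i$ with probability $\tau a(X_i)$ by a fresh draw from the normalization of $\sigma_\pm$. Then apply $T_\pm$ to all points. The resulting sample $X^\pm$ has law $\rho^{\otimes n}$. Denote its empirical energy by $\mathcal E_n^\pm$.

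Write $g=g_{\hat c}$. Assigning $T_\pm x$ to the atom $T_\pm\pi_{\hat c}(x)$ gives

$$g_{T_\pm\hat c}(T_\pm x)\le g(x)\,(1\pm b(x)/M)^2,$$

where $b(x)$ is a difference quotient of $\xi$ and is the same for both signs. Given $X$, the expected empirical measure before applying $T_\pm$ is $(1-\tau a)\rho_n+\kappa\sigma_\pm$, where $\kappa=\int a\,d\rho_n/\int a\,d\rho$ is bounded. The first-order terms cancel on summing over signs. With $S_n$ defined for an interval $J\supset\operatorname{supp}a$,

$$\sum_\pm\mathbb E\big[\mathcal E_n^\pm(T_\pm\hat c)\mid X\big]\le2\varepsilon_n^2+2\tau\Big(\kappa\!\int ag\,d\rho-\!\int ag\,d\rho_n\Big)+\frac{C}{M^2}\Big(\varepsilon_n^2+\frac{S_n^2}{M^2}\Big).$$

We have $|\kappa-1|\lesssim n^{-1/2}\|\Xi_n\|_\infty$ and $\mathrm{TV}(ag)+M\|ag\|_{L^1}\lesssim S_n^2/M$. By Lemmas 7 and 8 and Hölder's inequality, the middle term has expectation $o(M^{-2}n^{-1/2})$. The last term has expectation $O(M^{-4})$. This is also $o(M^{-2}n^{-1/2})$, because $M^4/n\to\infty$.

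Finally, $\mathbb E\min\mathcal E_n^\pm=\mathbb E\varepsilon_n^2$. So the two excess energies, which are nonnegative, have total expectation $o(M^{-2}n^{-1/2})$. ∎

Fix deterministic $C^1$ functions $h=h_n$, supported in a fixed $J$, with $|h|\le1$ and $|h'|\le M$. Define the *overlap*

$$\mathcal O(c,X)=M\int r_c\,h\,d\rho_n .$$

**Lemma 10 (near-optimal codebooks have the same overlap).** *If $c$ is near-optimal for $X\sim\rho^{\otimes n}$, then $\mathcal O(c,X)-\mathcal O(\hat c,X)\to0$ in probability.*

*Proof.* Fix $z\in(0,1)$. Put $\eta=z/(M\sqrt n)$ and $\Phi(x)=x+\eta h(x)$, acting on samples coordinatewise. Define

$$\Gamma(X)=M^2\sqrt n\,\min\mathcal E_n,\qquad A(X)=\frac{\Gamma(\Phi X)-\Gamma(X)}{2z}.$$

We have $g_c(x+u)\le g_c(x)+2ur_c(x)+u^2$ and $\Phi^{-1}(x)=x-\eta h(x)+O(\eta^2M)$. Also $\mathcal E_n(c)=O_P(M^{-2})$. Using $c$ as a competitor for $\Phi X$ and for $\Phi^{-1}X$ therefore gives

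$$A(X)-o_P(1)\le\mathcal O(c,X)\le A(\Phi^{-1}X)+o_P(1).$$

The same bounds hold for $\hat c$.

The density of $\Phi^{-1}X_1$ is $f\cdot(1+O(z/\sqrt n))$. The $\chi^2$-divergence between the laws of $\Phi^{-1}X$ and $X$ is thus $O(z^2)$, and their total variation distance is $O(z)$. Consequently

$$\mathbb E\big|\arctan\mathcal O(c,X)-\arctan\mathcal O(\hat c,X)\big|\le\mathbb E\arctan A(\Phi^{-1}X)-\mathbb E\arctan A(X)+o(1)\le Cz+o(1).$$

Both overlaps are $O_P(1)$, and $z$ is arbitrary. ∎

**Lemma 11 (the overlap vanishes).** *$\mathcal O(\hat c,X)\to0$ in probability.*

*Proof.* Put $\bar{\mathcal O}(c)=M\int r_ch\,d\rho$. For $c=\hat c$ or $c=T_+\hat c$, Lemma 7 gives $\mathrm{TV}(r_ch)+M\|r_ch\|_{L^1}=O_P(1)$. Since $M=O(\sqrt n)$, Lemma 8 lets us replace $\mathcal O$ by $\bar{\mathcal O}$, for either sample. Apply Lemma 10 to $X^+$ and $T_+\hat c$. As $X^+$ has the law of $X$, every fixed $\xi$ satisfies

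$$\mathbb E\min\{1,|\bar{\mathcal O}(\hat c)|\}=\mathbb E\min\{1,|\bar{\mathcal O}(T_+\hat c)|\}+o(1).\tag{7}$$

We now randomize $\xi$. Cut $J$ into $K$ equal intervals, and let $J_k$ be the middle part of the $k$th, of relative length $1-1/K$. Let $\chi_k$ be smooth, supported in the $k$th interval, and equal to 1 near $J_k$. Take $\xi=\sum_kU_k\chi_k$, with the $U_k$ independent and uniform on $[0,K]$. By bounded convergence, (7) survives averaging over $U$.

Suppose $S_n\le s$ and $n$ is large. Then $|r_{T_+\hat c}|\le2s/M$ on $J$, and $r_{T_+\hat c}(x)=r_{\hat c}(x-U_k/M)$ almost everywhere on $J_k$. Since $g_{\hat c}'=2r_{\hat c}$,

$$\mathbb E_U\,r_{\hat c}(x-U_k/M)=\frac{M}{2K}\big(g_{\hat c}(x)-g_{\hat c}(x-K/M)\big)=O\Big(\frac{s^2}{KM}\Big).$$

Given $X$, the contributions of the $J_k$ to $\bar{\mathcal O}(T_+\hat c)$ are independent and each is $O(s/K)$. Their total mean is $O(s^2/K)$. The rest of $J$ contributes $O(s/K)$. Thus the upper limit of (7) is at most $Cs^2/\sqrt K+\sup_n\mathbb P(S_n>s)$. Let $K\to\infty$ and then $s\to\infty$. ∎

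**Completion of the proof.** A statement valid for all deterministic sequences $\beta_n$ is uniform in the query, so conditioning reduces the theorem to that case. Put $\bar r=r_{\hat c}\circ Q_n$ and $W=W_2(\rho_n,\beta_n)$. Then

$$W_2^2(\hat\rho_n,\beta_n)=W^2+\varepsilon_n^2+2\langle\bar r,Q_{\beta_n}-Q_n\rangle .$$

By (4), it suffices to show that the inner product is $o_P(M^{-1}(W+M^{-1}))$. By Lemma 7(c) and Cauchy–Schwarz, it suffices to do so after inserting a fixed cutoff $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$.

Let $A\subset(0,1)$ be a compact interval containing $\operatorname{supp}\chi$ in its interior. Every monotone function $G$ satisfies

$$\mathrm{TV}(\chi G)\lesssim\|G\|_{L^2(A)}.\tag{8}$$

*Case $M/\sqrt n\to\infty$.* The primitive of $\bar r$ vanishes at cell boundaries, because atoms are centroids. By Lemma 7(b) it is $O_P(w^2)$ on $A$. Integration by parts and (8) bound the inner product by $O_P(w^2(1+W))$. The distance $W$ is at least the difference of the means, so $1/W=O_P(\sqrt n)$ by the central limit theorem. Since $w^2\sqrt n=o(1/M)$, the claim follows.

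*Case $M=O(\sqrt n)$.* We first show that

$$M\langle\bar r,k_n\rangle\to0\quad\text{in probability}\tag{9}$$

for deterministic smooth $k_n$ supported in $A$, with $|k_n|\lesssim1$ and $|k_n'|\lesssim M$. Up to $O_P(M/n)$, the left side equals $M\int r_{\hat c}\,k_n(F_n)\,d\rho_n$.

Fix $\eta>0$. By Donsker's theorem there is a finite set of smooth functions $u$ on $[0,1]$ such that, for large $n$ and with probability at least $1-\eta$, one of them satisfies $\|\Xi_n-u\circ F\|_\infty\le\eta$. For that $u$,

$$k_n(F_n)=k_n\big(F+n^{-1/2}u\circ F\big)+O(\eta).$$

Lemma 11 applies to each of these finitely many deterministic functions. Letting $\eta\to0$ proves (9).

Now put $\sigma_n=\|Q_{\beta_n}-Q\|_{L^2(A)}+1/M$. Since $\sup_A|Q_n-Q|=O_P(n^{-1/2})$, we have $\sigma_n=O_P(W+1/M)$. Split

$$\frac{\chi(Q_{\beta_n}-Q_n)}{\sigma_n}=\frac{\chi(Q_{\beta_n}-Q)}{\sigma_n}-\frac{\chi(Q_n-Q)}{\sigma_n}.$$

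The first term is deterministic, has $L^2$ norm at most 1, and has variation $O(M)$ by (8). Truncating it at height $1/\eta$ and mollifying at scale $\eta/M$ gives a function allowed in (9), with $L^1$ error $O(\eta)$.

For the second term, $\sqrt n\sigma_n$ is bounded below and $\sqrt n(Q_n-Q)$ converges in law, uniformly on $A$, to a continuous process. With probability at least $1-\eta$, this term is within $O(\eta)$ of one of a fixed number of functions allowed in (9).

Since $M\sup_A|\bar r|=O_P(1)$, the inner product is $o_P(\sigma_n/M)$, as required. ∎

### A.3 Proof of Theorem 4

We work on one slice until Step 5. Write $\gamma_n=M^2/\sqrt n$ and $\lambda=e^{-U}$, with $U$ convex. Let $c^*$ minimize $\mathcal E$, with value $\mathcal E^*=\mathcal E_M^*$. The function $\iota$ is positive and concave, so

$$\frac{\iota(t)}{\iota(t')}\le\max\Big\{\frac t{t'},\frac{1-t}{1-t'}\Big\},\qquad\int_0^1\frac{dt}{\iota(t)}=|I|<\infty.\tag{10}$$

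Likewise $f\gtrsim\min\{F,1-F\}$. Hence $\int_IF(1-F)/f<\infty$ and $W_2(\rho_n,\rho)=O_P(n^{-1/2})$.

**Step 1: the shape of nearly optimal cells.** For an interval $V\subset I$, let $q,b,\sigma$ be its mass, centroid and conditional standard deviation. Put $e(V)=q\sigma^2$ and $\lambda(V)=\int_V\lambda$. Applying (F3) to the conditional law gives three facts:

- $e(V)\asymp\lambda(V)^3$.
- Splitting $V$ at $b$ removes a fixed fraction of $e(V)$.
- Moving an endpoint $x$ changes $e(V)$ at rate $(x-b)^2f(x)\lesssim\lambda(V)^2\lambda(x)$.

Splitting the cell of largest $\lambda$-mass, or merging the adjacent pair of least $\lambda$-mass, shows that $\mathcal E_M^*-\mathcal E_{M+1}^*\asymp M^{-3}$.

A partition into $M$ intervals $V_j$, possibly empty, has energy $\mathcal F=\sum_je(V_j)$. Call it *admissible* if $\mathcal F\le\mathcal E^*+\kappa_0M^{-3}$, where $\kappa_0$ is a small constant. Splitting $V_j$ and comparing with $\mathcal E_{M+1}^*$ gives $\lambda(V_j)\lesssim1/M$. Merging $V_j$ with a neighbour gives $\mathcal E_{M-1}^*\le\mathcal F+CM^{-2}\lambda(V_j)$. So, for small $\kappa_0$, every admissible partition has $\lambda(V_j)\asymp1/M$.

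Let $m_1<\dots<m_{M-1}$ be its thresholds. Put $\iota_j=\iota((j-\frac12)/M)$ and $w_j=1/(M\iota_j)$. By (10), $f\lesssim\iota_j^3$ on $V_j$, and $f\asymp\iota_j^3$ at the thresholds bounding $V_j$. Then (F3) gives $q_j/\sigma_j\asymp\iota_j^3$, while $q_j\sigma_j^2\asymp M^{-3}$. Using (F3) once more,

$$q_j\asymp\iota_j^2/M,\qquad\sigma_j\asymp w_j,\qquad m_j-b_j\asymp b_{j+1}-m_j\asymp w_j .\tag{11}$$

**Step 2: convexity in the mass coordinates.** Put $A_j=(b_j-m_{j-1})f(m_{j-1})$ and $B_j=(m_j-b_j)f(m_j)$, with $A_1=B_M=0$. Integration by parts gives

$$P_j:=q_j-A_j-B_j=3\int_{V_j}(x-b_j)\big(U'(x)-U'(b_j)\big)f(x)\,dx\ge0$$

for interior cells. For $j=1$ there is an additional nonnegative term $(b_1-\inf I)f(\inf I+)$, and similarly for $j=M$.

Let the masses $s_j=F(m_j)$ move linearly in a parameter $\tau$. Then $q_j\dot b_j=A_j\dot m_{j-1}+B_j\dot m_j$ and $\dot e(V_j)=(m_j-b_j)^2\dot s_j-(b_j-m_{j-1})^2\dot s_{j-1}$. Differentiating again,

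$$\tfrac12\ddot{\mathcal F}=\sum_j\Big[\frac{A_jB_j}{q_j}(\dot m_j-\dot m_{j-1})^2+\frac{P_j}{q_j}\big(A_j\dot m_{j-1}^2+B_j\dot m_j^2\big)\Big].\tag{12}$$

Thus $\mathcal F$ is convex in $s$, and the admissible partitions form a convex set. On that set,

$$\|\dot m\|_*^2\lesssim M^2\ddot{\mathcal F},\qquad\text{where}\quad\|y\|_*^2=M\sum_{j=2}^{M-1}\iota_j^2(y_j-y_{j-1})^2+y_{\lfloor M/2\rfloor}^2 .\tag{13}$$

The sum is controlled by (11) and (12). For the last term there are two cases.

- If $U''\not\equiv0$, then $P_j/q_j\gtrsim M^{-2}$ for order $M$ cells in a fixed $J$. One of these cells has $\dot m_j^2\lesssim M^2\ddot{\mathcal F}$.
- If $U''\equiv0$, then $f$ is bounded below and $P_1\gtrsim1/M$. Hence $\dot m_1^2\lesssim M\ddot{\mathcal F}$.

In either case $\iota_j\asymp1$ between that index and the middle one, and Cauchy–Schwarz completes (13).

Define

$$\mathcal N(\delta)=\big\{c:\ \mathcal E(c)-\mathcal E^*\le\min\{\delta^2/n,\ \kappa_0M^{-3}\}\big\}.$$

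For $c\in\mathcal N(\delta)$, the Voronoi partition satisfies $\mathcal E(c)=\mathcal F+\sum_jq_j(c_j-b_j)^2$, so it is admissible. Join the optimal partition to it by a segment $s(\tau)$, $0\le\tau\le1$. Then

$$\mathcal F-\mathcal E^*=\int_0^1(1-\tau)\ddot{\mathcal F}\,d\tau.\tag{14}$$

Put $y=\frac{\sqrt n}M\big(m(\frac12)-m^*\big)$ and $z=\frac{\sqrt n}M(c-b)$. By (11), (13) and (14),

$$\|y\|_*^2+M\sum_j\iota_j^2z_j^2\lesssim\delta^2.\tag{15}$$

Since $f\asymp\iota_j^3$ over the admissible range of the $j$th threshold, $m_j(1)$ is a uniformly Lipschitz function of $m_j(\frac12)$. Since $P_j\ge0$, the centroid $b_j$ is 1-Lipschitz in its thresholds for the maximum norm. Therefore $\frac{\sqrt n}M(c_j-c_j^*)$ is a uniformly Lipschitz function of $(y_{j-1},y_j,z_j)$ that vanishes at zero.

Let $R(t)=1+|\int_t^{1/2}\iota^{-2}|^{1/2}$. By (15), $|y_j|+|z_j|\lesssim\delta R((j-\frac12)/M)$. By (10), $\iota R$ is bounded. Hence

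$$|c_j-c_j^*|+|m_j-m_j^*|\lesssim\delta\gamma_nw_j.\tag{16}$$

**Step 3: tightness.** We first show that $\hat c$ has excess energy $o_P(M^{-3})$. The triangle inequality gives $\sqrt{\mathcal E(\hat c)}\le\sqrt{\mathcal E^*}+2W_2(\rho_n,\rho)=O_P(1/M)$. For a cutoff $a\in C_c^\infty(I)$ with $0\le a\le1$,

$$\mathbb G_ng_c=\mathbb G_n(ag_c)+\int a'g_c\,\Xi_n-\int_I(1-a)g_c'\,\Xi_n .$$

Uniformly over $\{\mathcal E(c)\le K/M^2\}$, the first term is $o_P(1/M)$ by Lemma 8, and the second is $O_P(M^{-2})$. The third is bounded by $2\sqrt{\mathcal E(c)}\,(\int_I(1-a)^2\Xi_n^2/f)^{1/2}$. The last integral has expectation $\int_I(1-a)^2F(1-F)/f$, which can be made arbitrarily small. Hence $\mathcal E(\hat c)-\mathcal E^*=o_P(M^{-1}n^{-1/2})=o_P(M^{-3})$.

Next put $H_c=\sqrt n(g_c-g_{c^*})$. The codebook $\hat c$ minimizes

$$\mathcal H^n(c):=n\big(\mathcal E_n(c)-\mathcal E_n(c^*)\big)=n\big(\mathcal E(c)-\mathcal E^*\big)+\mathbb G_nH_c .$$

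Cut $\{\Lambda\le\frac12\}$ into the blocks $\{2^{-k-1}<\Lambda\le2^{-k}\}$, ending with $\{\Lambda\le2^{-k}\}$ for $k=\lceil\log_2M\rceil$. Treat the other half symmetrically.

On block $k$, the nearest atom of any $c\in\mathcal N(\delta)$ has index $j\asymp M2^{-k}$, with $\iota_j\asymp\iota(2^{-k})$. Restrict $y$ and $z$ to these indices and their neighbours, and interpolate them on a unit interval. By (15), their $H^1$ norms are $O(\delta R(2^{-k}))$.

By (11) and the bound $|c_j-b_j|\lesssim w_j$, on the block we have

$$|r_c|\lesssim G_k:=|r_{c^*}|+\frac1{M\iota(2^{-k})},\qquad\int_{\text{block}}G_k^2\,d\rho\lesssim2^{-k}M^{-2}.$$

Moreover $|H_c-H_{c'}|\lesssim\sqrt n\,G_k\max_j|c_j-c_j'|$, where the maximum is over the same indices. Thus (F4) supplies the brackets required in (F5), with an envelope of norm $O(\delta2^{-k/2}R(2^{-k}))$. By (10),

$$\sum_k2^{-k/2}R(2^{-k})\lesssim1+\sum_k\frac{2^{-k}}{\iota(2^{-k})}\lesssim1+|I|.$$

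Summing over blocks gives

$$\mathbb E\sup_{c\in\mathcal N(\delta)}|\mathbb G_nH_c|\lesssim\delta,\tag{17}$$

and the blocks with large $k$ contribute an arbitrarily small part, uniformly in $n$.

Since $\mathcal H^n(\hat c)\le0$, Markov's inequality and (17) give $\mathbb P(\hat c\in\mathcal N(2\delta)\setminus\mathcal N(\delta))\lesssim1/\delta$. Summing over dyadic values,

$$\limsup_n\mathbb P(\hat c\notin\mathcal N(\delta))\lesssim1/\delta.\tag{18}$$

**Step 4: the elastic energy.** Let $Y_c$ interpolate linearly the values $Y_c(c_j^*)=\frac{\sqrt n}M(c_j-c_j^*)$, and be constant beyond the extreme atoms. The *profile* of $c$ is $v_c=(\lambda Y_c)\circ\Lambda^{-1}$. We give profiles a metric for locally uniform convergence on $(0,1)$, and claim:

1. Every sequence $c^n\in\mathcal N(\delta)$ has a subsequence whose profiles converge. Any such limit $v$ lies in $H_0^1$, and along the subsequence $\liminf n(\mathcal E(c^n)-\mathcal E^*)\ge\mathcal Q(v)$.
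2. Every $v\in H_0^1$ has a *recovery sequence* $c^n$, with $v_{c^n}\to v$ and $n(\mathcal E(c^n)-\mathcal E^*)\to\mathcal Q(v)$.

All asymptotics below are locally uniform in $I$. Each optimal atom is within $O(M^{-2})$ of the midpoint of its cell, and each optimal threshold is midway between two atoms. Consecutive optimal widths therefore have ratio $1+O(1/M)$. With (F1), this shows that the widths are asymptotic to $1/(M\lambda)$.

By (15), the interpolants of $2y$ at the points $m_j^*$ are bounded in $H^1_{\rm loc}(I)$. Pass to a subsequence along which they converge to $Y$. By (16), $f(m_j(\tau))/f(m_j^*)\to1$. Hence the interpolants of $\frac{\sqrt n}M\dot m(\tau)$ converge to $Y$ for every $\tau$. Since $Y$ is continuous and $M/\sqrt n=O(1/M)$, the widths along the segment remain asymptotic to $1/(M\lambda)$. Therefore

$$A_j\sim B_j\sim q_j/2,\qquad M^2P_j/q_j=U''/(4\lambda^2)+o(1).$$

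As $z\to0$ locally, we also have $Y_{c^n}\to Y$. All terms of (12) are nonnegative, so weak lower semicontinuity and Fatou's lemma in (14) give

$$\liminf n(\mathcal E(c^n)-\mathcal E^*)\ge\frac{Z^3}4\int_I\lambda\,(Y'^2+U''Y^2)\,dx .\tag{19}$$

For $v=(\lambda Y)\circ\Lambda^{-1}$, integration by parts gives

$$\int_{\Lambda(x_0)}^{\Lambda(x_1)}v'^2dt=\int_{x_0}^{x_1}\lambda\,(Y'^2+U''Y^2)\,dx+\big[\lambda'Y^2\big]_{x_0}^{x_1}.\tag{20}$$

Consider the left endpoint of $I$; the right one is symmetric.

- If $f$ tends to zero there, then $\lambda'\ge0$ nearby. Also $|v|\lesssim\delta\iota R\to0$, by (10) and dominated convergence.
- If $f$ has a positive limit, then $P_1\gtrsim1/M$, so $y_1^2\lesssim\delta^2/M$. By (15), $|y_j|\lesssim\delta\sqrt{j/M}$ for $j\le M/2$. Thus $Y\to0$, while $\lambda'$ is bounded below by convexity of $U$.

In both cases $v$ vanishes at the endpoint, and the boundary term in (20) has nonpositive upper limit. This proves claim 1.

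For claim 2, first take $Y\in C_c^\infty(I)$. Set $s_j=s_j^*+\frac M{\sqrt n}(fY)(m_j^*)$ and let $c^n$ consist of the centroids of this partition. Along the segment, $\frac{\sqrt n}M\dot m_j(\tau)$ is the value at $m_j^*$ of a function converging to $Y$ in $C^1$, uniformly in $\tau$. By (12), (14) and (20), $n(\mathcal F-\mathcal E^*)\to\mathcal Q(v)$. Since $\mathcal E(c^n)\le\mathcal F$ and $v_{c^n}\to v$, claim 1 shows that $c^n$ is a recovery sequence. These $v$ are dense in $H_0^1$, so a diagonal argument proves claim 2.

**Step 5: convergence of the minimizers.** Let $c^n\in\mathcal N(\delta)$ have profiles converging to $v$. Near $x=c_j^*+a(c_{j+1}^*-c_j^*)$, the atoms of $c^n$ are those of $c^*$ shifted by $\gamma_n(v(\Lambda(x))+o(1))$ spacings. Hence, on any $J$,

$$H_{c^n}(x)=\lambda(x)^{-2}\psi_\gamma\big(a,v(\Lambda(x))\big)+o(1).$$

When $\gamma=0$ we exclude the $a$ within $o(1)$ of $\frac12$, where $H_{c^n}$ stays bounded. Now $\int_0^1\psi_\gamma(a,u)\,da=0$ and $f\lambda^{-4}dx=Z^3\iota^{-2}dt$. The central limit theorem and the tail bound in Step 3 give $\mathbb G_nH_{c^n}\Rightarrow\mathcal W(v)$, jointly for finitely many sequences.

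The functions $H_{c^n}\mathbf 1_J$ are bounded and converge weak-$*$ to zero. So does the tensor product of two such sequences. Two non-parallel projections of $\mu$ have a joint density, so covariances between different slices tend to zero. The $2L$ limiting noises are therefore independent.

We next check that (5) has a unique minimizer. The function $\psi_\gamma$ is 1-Lipschitz in $u$, and $|v(t)|\le\|v'\|\sqrt{\min\{t,1-t\}}$. By (F4) and Dudley's bound, dyadic block $k$ contributes $O(\delta2^{-k}/\iota(2^{-k}))$ to the expected supremum of $|\mathcal W|$ over $\{\|v'\|\le\delta\}$. So $\mathcal W$ has a version that is sup-norm continuous on each of these compact sets, and

$$\mathbb E\sup_{\|v'\|\le\delta}|\mathcal W(v)|\lesssim\delta.\tag{21}$$

Thus $\mathcal H_\gamma$ is almost surely coercive and attains its minimum.

Write $\mathcal W(v)=\mathcal B(k_v)$ and fix an orthonormal basis $(e_i)$ of $L^2((0,1)^2)$. Given the other coordinates, the minimum is a finite concave function of $\mathcal B(e_i)$, so it is almost surely differentiable there. Its derivative equals $\int k_ve_i$ for every minimizer $v$. All minimizers therefore have the same kernel $k_v$. For $\gamma=0$ the kernel determines $v$. For $\gamma>0$ it determines $v$ modulo $1/\gamma$, which suffices because $v$ is continuous and $v(0)=0$. Call the minimizer $v^*$.

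Let $\mathsf F$ be a closed set of profiles and $\mathsf K=\mathsf F\cap\{\mathcal Q\le\delta^2\}$. Cover the compact set $\mathsf K$ by finitely many closed subsets of diameter at most $\eta$, and let $v^i$ minimize $\mathcal Q$ on the $i$th. By claim 1, for large $n$, every $c\in\mathcal N(\delta)$ with $v_c\in\mathsf F$ has its profile within $2\eta$ of some $v^i$ for which $n(\mathcal E(c)-\mathcal E^*)\ge\mathcal Q(v^i)-\eta$.

By Step 3 and (F5), $\mathbb G_nH_c$ is asymptotically equicontinuous in the profile on $\mathcal N(2\delta)$. So $\mathcal H^n(c)$ is at least the least value of $\mathcal H^n$ on the recovery sequences of the $v^i$, up to an error that vanishes in probability as $n\to\infty$ and then $\eta\to0$. On the other hand, $\mathcal H^n(\hat c)$ is at most the value on any recovery sequence. Taking finitely many of these from a countable dense subset of $H_0^1$, and then increasing their number, gives

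$$\limsup_n\mathbb P\big(\hat c\in\mathcal N(\delta),\ v_{\hat c}\in\mathsf F\big)\le\mathbb P\Big(\inf_{\mathsf K}\mathcal H_\gamma\le\inf\mathcal H_\gamma\Big)\le\mathbb P(v^*\in\mathsf F).$$

With (18), this proves $v_{\hat c}\Rightarrow v^*$. The same argument, applied to the sum of the $2L$ criteria on the product space, gives joint convergence to independent minimizers.

**Step 6: from profiles to distances.** Let $\Delta=|\pi_{\hat c}\circ Q_n-\pi_{\hat c}\circ Q|$, and let $G$ be the largest gap between consecutive atoms. Then $G\to0$ in probability, because $I$ is bounded and $\mathcal E(\hat c)\to0$. We have $\Delta\le|Q_n-Q|+G$ and $\int\Delta\le|I|\,\|F_n-F\|_\infty$. Hence

$$W_2^2\big(\hat\rho_n,(\pi_{\hat c})_\#\rho\big)=\int\Delta^2\le W_2^2(\rho_n,\rho)+2G|I|\,\|F_n-F\|_\infty=o_P(n^{-1/2}).$$

We may therefore give the atoms their population weights. As nearest-atom maps are monotone, the squared distance between two sketches then equals $\int(\pi_c-\pi_{\tilde c})^2d\rho$.

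Take sequences $c,\tilde c\in\mathcal N(\delta)$ with profiles converging to $v,\tilde v$. For two lattices of spacing $w$ and relative shift $uw$, with $0\le u<1$, the mean squared difference of the nearest-atom maps is

$$w^2\big[(1-u)u^2+u(1-u)^2\big]=w^2u(1-u).$$

Thus an optimal cell in $J$, located at $t=\Lambda(x)$, contributes $Z^3M^{-3}\gamma_n\big(\omega_\gamma(v(t)-\tilde v(t))+o(1)\big)$.

Every optimal cell, wherever it lies, contributes $O(\delta\gamma_nM^{-3})$. When $\delta\gamma_n$ is small, this follows from (11) and (16): the nearest index changes on a set of mass $O(\delta\gamma_nq_j)$, where the maps differ by $O(w_j)$. Otherwise it follows from $|r_c|\lesssim|r_{c^*}|+w_j$.

Since $\sqrt n\,\gamma_nM^{-3}=1/M$, summing over cells gives

$$\sqrt n\int(\pi_c-\pi_{\tilde c})^2d\rho\ \longrightarrow\ Z^3\int_0^1\omega_\gamma(v-\tilde v)\,dt .$$

Now (18), Step 5 and the extended continuous mapping theorem prove (6). ∎

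### A.4 Proof of Corollary 5

Sufficiency is Corollary 3. For necessity, pass to a subsequence with $\gamma_n\to\gamma<\infty$. On each slice, $|\varepsilon_n-\sqrt{\mathcal E^*}|\le W_2(\rho_n,\rho)=o_P(1/M)$. By (F1),

$$M^2\big(\mathrm{SW}_{2,\Theta}^2+E_\mu^2+E_\nu^2\big)\to\frac1{6L}\sum_\ell Z_\ell^3>0$$

in probability. Meanwhile $M^2D_{\Theta,M}^2$ converges in law to $\gamma$ times the right side of (6). Since $\omega_\gamma(u)\le|u|$ and the minimizers are independent, it suffices to show that $\mathbb P(\|(v^*)'\|\le\eta)>0$ for every $\eta>0$.

Consider the restrictions of $4^{-j}\mathcal W$ to the compact sets $\{\|v'\|\le2^j\eta\}$, for $j\ge1$. By (21), they form a centred Gaussian vector in a separable Banach space, namely the $c_0$-sum of the spaces of continuous functions on these sets. Such a vector lies in each ball about the origin with positive probability. If the ball is small enough, then $\mathcal H_\gamma(v)>0=\mathcal H_\gamma(0)$ whenever $\|v'\|>\eta$. Hence (2) fails along the subsequence. ∎
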